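# Mind the gaps: How much of rejection sampling's advantage survives aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single query with a concave verifier ROC curve, Rejection Sampling (RS) is at least as accurate as Best-of-N (BoN) at equal expected compute. However, RS needs a threshold fitted to that query. We determine how much of its advantage is guaranteed on a dataset, where a method has to infer each query's score distribution from its own samples. Suppose the verifier is perfectly calibrated on every query, BoN has error at most $\varepsilon$, and BoN accuracy grows with slope at least $\beta$ in $\log N$. We prove that the worst-case gain of the best adaptive method over BoN is $\exp(-(1+o(1))\,\varepsilon/(4\beta))$ as $\beta\to0$ and $N\to\infty$. On the extremal dataset, RS with per-query thresholds gains at least $\beta/3$, so only an exponentially small part of its advantage is attainable. A rule based on products of gaps between the top scores achieves the constant $1/4$. Randomized Capped RS also beats BoN on every such dataset, but its worst-case exponent is at least four times larger. If calibration holds only on average over queries, BoN can be exactly optimal at every budget.

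## 1 Introduction

A simple way to turn test-time compute into accuracy is to sample several answers and let a verifier choose. Best-of-N (BoN) fixes the number of samples in advance. Rejection Sampling (RS) stops at the first answer whose score clears a threshold. Dorner et al. (2025) express the accuracy of both methods through the verifier's ROC curve. They prove that on a fixed query with a concave curve, RS is at least as accurate as BoN at equal expected compute.

The threshold in that comparison depends on the query. For whole datasets, Dorner et al. turn to heuristics such as *Capped RS*, which uses one threshold everywhere and falls back to BoN after a fixed number of samples. These work well in their experiments. They leave two questions open: when RS still dominates BoN under a distribution of queries, and how hybrids of the two methods can be analyzed and improved.

We study both questions for a verifier whose score is the true probability of correctness on every query. All ROC curves are then concave, and a score means the same thing on all queries. What remains unknown is which scores the generator can reach on the query at hand. Write $\varepsilon$ for the error of BoN and $\beta$ for the slope of its accuracy in $\log N$. Our contributions are the following:

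- We construct a dataset on which per-query RS gains at least $\beta/3$ over BoN, while no method based on the scores gains more than about $e^{-\varepsilon/(4\beta)}$ (Proposition 2). In one instance with $N=100$, per-query RS gains more than one percentage point, and no such method gains $0.008$ points.
- We show that this example is asymptotically the worst one, including the constant $1/4$ (Theorem 1). The matching method needs only one number about the dataset, a lower bound on its slope (Proposition 3).
- We prove that randomized Capped RS strictly beats BoN on every calibrated dataset with positive slope. Its constant lies between $1$ and $4/3$, so its worst-case gain is at most roughly the fourth power of the optimal one (Theorem 2).
- We show that calibration on the pooled dataset guarantees no gain, whatever the concave per-query ROC curves are (Proposition 4).

Section 2 reviews related work and Section 3 gives the setup. We treat general adaptive methods in Section 4, Capped RS in Section 5, and the calibration assumption in Section 6. All proofs are in the appendix.

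## 2 Related work

BoN and RS correspond to fixed-sample search (Stigler, 1961) and sequential search (McCall, 1970) in economics. A dataset of queries corresponds to search from an unknown distribution (Rothschild, 1974). Work on robust search compares one rule with the optimum for each prior (Schlag and Zapechelnyuk, 2021). We ask how close that optimum can be to fixed-sample search.

**Rejection Sampling and Best-of-N.** Like Dorner et al. (2025), Huang et al. (2025) and Sriraman and Block (2026) analyze imperfect verifiers one prompt at a time. Across prompts, Damani et al. (2025) and Raman et al. (2025) allocate samples adaptively. Kalayci et al. (2025) learn a stopping threshold when rewards come from a known family. Dughmi et al. (2026) come within a constant factor of the distribution-aware cost when ground-truth checks can be bought. We assume neither a parametric family nor access to labels.

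**Limits of adaptivity.** The closest result is due to Bae (2026), building on Kiefer (1957). Bae finds the minimax value of adaptive allocation when each input's law is known up to an arbitrary real shift. For exponential outcomes of equal scale, equal allocation is minimax. That lower bound uses priors on the shifts whose width tends to infinity, whereas calibrated scores lie in $[0,1]$. We show that BoN with positive slope is then never optimal for $N\ge2$, and we find the sharp exponent of its smallest possible loss.

**Techniques.** Our examples use a conjugate prior for an unknown endpoint, the logarithmic form of the uniform–Pareto model from the secretary problem (see Ferguson, 1989). Proposition 4 uses the same location family as Bae (2026). The idea of obtaining exact optimality from a slowly varying proper prior comes from Gnedin (1994). Random thresholds that help on every input go back to Cover (1987). Lemma 1 is a form of the classical growth estimate for the string equation (see Kac and Krein, 1974), and we prove the version we need.

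## 3 Formal setup

A *dataset* is a probability distribution over queries $q$. Given $q$, the generator produces i.i.d. answers with verifier scores $S_1,S_2,\ldots\in[0,1]$ and correctness labels $Y_1,Y_2,\ldots\in\{0,1\}$. Let $F_q$ be the distribution function of the scores on $q$, and let $M_n=\max_{i\le n}S_i$.

**Definition 1 (Calibration).** A dataset is *calibrated* if $P[Y_i=1\mid S_i,q]=S_i$.

Under calibration, the likelihood ratio between correct and incorrect answers increases with the score. Thus every query on which both labels occur has a concave ROC curve. We assume calibration except in Section 6.

### 3.1 Methods and their gain over BoN

**Adaptive methods.** A *method* observes scores one at a time, stops after $\nu\ge1$ samples, and returns one of them. It may randomize, and it may know the dataset exactly. It learns about the current query only through the scores. Its *cost* is $\mathbb E\nu$, averaged over queries. By calibration, its *accuracy* equals the expected score it returns. Let $\mathrm{OPT}(C)$ be the supremum of the accuracy over methods of cost at most $C$.

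This covers schemes that share a budget across independently drawn queries. From the viewpoint of one query, the scores of the others are independent randomness.

**Best-of-N.** We write $a_N$ for the accuracy of BoN on the dataset and $\beta_N$ for its *slope*:
$$a_N=\mathbb E M_N=\mathbb E\int_0^1\big(1-F_q(s)^N\big)\,ds,\qquad \beta_N=N(a_{N+1}-a_N).\tag{1}$$

**Per-query RS.** On each query, this procedure accepts the top $1/N$ of the score distribution, breaking ties at random. It costs $N$ on every query and is the procedure in the dominance result of Dorner et al. It is not a method in our sense, because it requires $F_q$. We write its accuracy as $a_N+\Delta_N$.

**Proposition 1.** *Every calibrated dataset satisfies $0\le\Delta_N\le\beta_N$.*

We prove Proposition 1 in Appendix A.1. It shows that RS can have an advantage only while BoN is still improving. This motivates the following definition.

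**Definition 2 (Guaranteed gain).** For $0<\varepsilon<1$ and $\beta>0$, let
$$G_N(\varepsilon,\beta)=\inf\{\mathrm{OPT}(N)-a_N\},$$
where the infimum runs over all calibrated datasets with $1-a_N\le\varepsilon$ and $\beta_N\ge\beta$.

## 4 Adaptive Methods

Our main result identifies the exponent of the guaranteed gain.

**Theorem 1.** *Fix $0<\varepsilon<1$. As $\beta\to0$ and $N\to\infty$, at any relative rate,*
$$G_N(\varepsilon,\beta)=\exp\Big(-(1+o(1))\frac{\varepsilon}{4\beta}\Big).$$

We prove Theorem 1 in Appendix A.5, using the non-asymptotic bounds of the next two subsections.

### 4.1 A Dataset on which BoN is Almost Optimal

Fix $N\ge2$, $0<\varepsilon<1$ and $b>0$. Each query has a hidden level $L\sim\mathrm{Exp}(1)$. Its answers have scores
$$S_i=\min\big\{1,\ 1-\varepsilon+b\,(L-NE_i)_+\big\},\qquad E_i\sim\mathrm{Exp}(1)\text{ i.i.d.},\tag{2}$$
and answer $i$ is correct with probability $S_i$.

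**Proposition 2.** *Let $b'=b(1-e^{-\varepsilon/b})$. On the dataset (2), for all integers $n\ge1$ and all real $C\ge1$,*
$$a_n=1-\varepsilon+b'\frac{n}{N+n},\qquad \mathrm{OPT}(C)\le1-\varepsilon+b\,\frac{C}{N+C}.$$
*Moreover, $\beta_N=b'/(4+2/N)$ and $\Delta_N\ge\beta_N/3$. For every $\beta\le\varepsilon/10$, one can choose $b$ so that $\beta_N=\beta$ and*
$$G_N(\varepsilon,\beta)\le\mathrm{OPT}(N)-a_N\le14\beta\exp\Big(-\frac{\varepsilon}{(4+2/N)\beta}\Big).\tag{3}$$

We prove Proposition 2 in Appendix A.2. A high score is harder to improve on, but it also suggests that the query has a high level. Apart from the clipping at $1$, these effects cancel exactly in (2): the expected value of another sample does not depend on the scores seen so far. Only the fraction $e^{-\varepsilon/b}$ of queries that can reach the score $1$ leaves room for adaptivity. The numbers in the introduction use $N=100$, $\varepsilon=1/2$ and $b=0.08$.

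The example does not depend on a weak verifier. A variant in Appendix A.2 satisfies (3) with $15$ in place of $14$. For fixed $\varepsilon$ and $\beta$, its mean per-query area under the ROC curve (AUROC) tends to $1$ as $N\to\infty$.

### 4.2 A Matching Method

To beat BoN, it suffices to skip samples that are worth less than $\beta/N$ each and spend them elsewhere. The following rule finds such samples without knowing the score distribution.

**The gap rule.** Fix $\kappa>0$ and an integer $3\le k\le\sqrt N$. Set
$$m=N-\lceil N/k\rceil,\qquad \rho=m+1-k,\qquad z=\frac{4\rho}{m}(11k)^{-1/k}.$$
Draw $m$ answers and sort their scores as $Z_1\ge\dots\ge Z_m$. Stop with probability
$$\Phi=2^{-k}\sum_{j=0}^{k-1}e^{-\kappa(1-Z_{j+1})}\prod_{i=1}^{j}z\kappa\,(Z_i-Z_{i+1}).\tag{4}$$
Otherwise, draw the remaining $N-m$ answers. In both cases, return the answer with the highest score.

**Proposition 3.** *Let $\gamma_k=(11k)^{1/k}(1-2/k)^{-2}$, so that $\gamma_k\to1$. We have $0\le\Phi\le1$. On every calibrated dataset, the gap rule has cost $N-s$, where*
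$$s\ge\frac{N}{2^{k+1}k}\,e^{-\kappa(1-a_N)},$$
*and its accuracy is at least $a_N-\dfrac{\gamma_k}{4\kappa N}\,s$.*

We prove Proposition 3 in Appendix A.4. If a new sample is a record, it adds one gap at the top of the sorted list. Hence the accuracy lost through the $j$-th term of (4) is proportional to the compute saved through the next term. This leaves only the last term unpaid, and the following inequality controls it.

**Lemma 1.** *Let $V:[0,\infty)\to\mathbb R$ be bounded, nondecreasing and right-continuous. Let $t_1<t_2<\cdots$ be the points of a rate-one Poisson process, let $t_0=0$, and set $D_i=V(t_i)-V(t_{i-1})$. Then for all $k\ge1$,*
$$\mathbb E\prod_{i=1}^kD_ie^{-D_i}\le11k\,4^{-k}.$$

Lemma 1 is proven in Appendix A.3. Each factor can be as large as $1/e$, but gaps between independent samples are too irregular for their product to keep that rate. The rate $1/4$ is attained by linear $V$, which is the shape of the scores in (2).

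### 4.3 Does the Advantage of RS Survive Aggregation?

We can also state the answer directly in terms of the per-query advantage $\Delta_N$, at every budget.

**Corollary 1.** *Let $N\ge2$ and $0<\Delta\le\varepsilon/30$. Over calibrated datasets with $1-a_N\le\varepsilon$ and $\Delta_N\ge\Delta$,*
$$10^{-4}\Delta^2e^{-3\varepsilon/\Delta}\ \le\ \inf\{\mathrm{OPT}(N)-a_N\}\ \le\ 42\,\Delta\,e^{-\varepsilon/(15\Delta)}.$$

We prove Corollary 1 in Appendix A.7. Some of the advantage always survives, but the guaranteed amount is smaller than any power of $\Delta$ as $\Delta\to0$.

## 5 Capped Rejection Sampling

Capped RS with threshold $\tau\in\mathbb R$ and cap $K\in\mathbb N$ returns the first of at most $K$ answers whose score is at least $\tau$. If there is none, it returns the best of the $K$ answers. We allow $(\tau,K)$ to be drawn at random, independently of the query. BoN is the special case $\tau>1$. Define $G^{\mathrm{CRS}}_N(\varepsilon,\beta)$ as in Definition 2, with $\mathrm{OPT}$ restricted to this class.

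**Theorem 2.** *Fix $0<\varepsilon<1$.*

1. *For all $N\ge2$ and $\beta>0$,*
$$G^{\mathrm{CRS}}_N(\varepsilon,\beta)\ge10^{-4}\beta^2\exp\Big(-\frac{4N}{3(N-1)}\cdot\frac\varepsilon\beta\Big).$$
2. *As $\beta\to0$ and $N\to\infty$, at any relative rate,*
$$G^{\mathrm{CRS}}_N(\varepsilon,\beta)\le\exp\Big(-(1-o(1))\frac\varepsilon\beta\Big)=G_N(\varepsilon,\beta)^{4-o(1)}.$$

We prove Theorem 2 in Appendix A.6. The first part is a dataset-level counterpart to the dominance result of Dorner et al. The second shows that no tuning of thresholds and caps reaches the optimal exponent. Capped RS stops at the first crossing of its threshold, even on queries where much higher scores are easy to obtain. The gap rule sees most of its $N$ samples before it decides.

## 6 Can Calibration be Weakened?

Calibration is usually measured after pooling all queries. Call a dataset *pooled-calibrated* if $P[Y_i=1\mid S_i]=S_i$. We keep the notation $a_N$ and $\mathrm{OPT}(N)$ for probabilities of returning a correct answer.

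**Proposition 4.** *Take any dataset whose queries have base accuracies in $(0,1)$ and concave ROC curves, not almost all diagonal. One can attach an independent random offset to each query and rescore its answers so that:*

1. *every query keeps its base accuracy and its ROC curve;*
2. *the new dataset is pooled-calibrated;*
3. *$\mathrm{OPT}(N)=a_N$ for every integer $N\ge1$.*

We prove Proposition 4 in Appendix A.8. Base accuracies and ROC curves determine the performance of both BoN and per-query RS. By the proposition, even complete knowledge of them cannot certify that any method beats BoN on aggregate.

## 7 Discussion

The per-query advantage of RS relies on knowing each query's score distribution. With a perfectly calibrated verifier, a positive part of it can always be recovered from the scores. In the worst case that part is exponentially small, with the exponent given by Theorem 1.

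These are worst-case statements, and they are compatible with large empirical savings. Those savings must come from further structure, such as many queries reaching the maximal score. Our upper bounds also do not cover methods that learn about the score distribution from the text of the query or its answers. The gap rule is designed to attain the exponent, and we make no claim about its practical value. The exact constant for Capped RS and the optimal constant at fixed $N$ remain open.

## A Proofs

Throughout, $\mathrm{Exp}(\mu)$ is the exponential distribution with rate $\mu$. Auxiliary symbols are local to each proof.

### A.1 Proof of Proposition 1

Fix $q$ and $s$, and let $p=1-F_q(s)$. Per-query RS returns a score above $s$ with probability $\min\{1,Np\}$. By (1), it suffices to show
$$0\le\min\{1,Np\}-1+(1-p)^N\le Np(1-p)^N.$$
The first inequality follows from Bernoulli's inequality. The second is immediate if $Np\ge1$. If $Np<1$, it rearranges to $(1-Np)(1-p)^N\le1-Np$, which also holds. ∎

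### A.2 Proof of Proposition 2

Let $W_i=L-NE_i$, $R_n=\max\{0,W_1,\dots,W_n\}$ and $h(n)=n/(N+n)$. We let the method observe the $W_i$, which determine the scores.

**Adaptive methods.** Given $L$, the density of $W_i$ at $w$ is $N^{-1}e^{-(L-w)/N}\,\mathbb I[w\le L]$. After $n\ge0$ samples, the posterior density of $L$ is therefore proportional to $e^{-\mu L}\,\mathbb I[L\ge R_n]$, where $\mu=1+n/N$. In other words, $L-R_n\sim\mathrm{Exp}(\mu)$ whatever has been observed. By memorylessness, for $x\ge0$,
$$P[W_{n+1}>R_n+x\mid W_1,\dots,W_n]=e^{-\mu x}\frac{1/N}{1/N+\mu}=\frac{e^{-\mu x}}{N+n+1}.$$
Integrating over $x$ gives
$$\mathbb E[R_{n+1}-R_n\mid W_1,\dots,W_n]=\frac{N}{(N+n)(N+n+1)}=h(n+1)-h(n).$$
The event $\{\nu>n\}$ depends only on $W_1,\dots,W_n$ and independent randomness. Since $h$ is increasing and concave, $\mathbb E\nu\le C$ implies
$$\mathbb ER_\nu=\sum_{n\ge0}\mathbb E\big[\mathbb I[\nu>n](R_{n+1}-R_n)\big]=\mathbb Eh(\nu)\le h(C).$$
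The returned score is at most $1-\varepsilon+bR_\nu$. This proves the bound on $\mathrm{OPT}(C)$.

**BoN.** We have $N\min_{i\le n}E_i\sim\mathrm{Exp}(n/N)$, so $P[R_n>x]=e^{-x}h(n)$ for $x\ge0$. With $x_0=\varepsilon/b$,
$$a_n=1-\varepsilon+b\,\mathbb E\min\{R_n,x_0\}=1-\varepsilon+b'h(n).$$
In particular, $1-a_N\le\varepsilon$ and $\beta_N=b'N/(4N+2)$.

**Per-query RS.** The score is nonincreasing in $E_i$. So the accepted score has the law of (2) conditioned on $e^{-E_i}\ge1-1/N$. Under this conditioning, $e^{-E_i}$ is uniform on $[1-1/N,1]$. Since $P[W_i>x\mid E_i]=e^{-x}e^{-NE_i}$ for $x\ge0$, the accuracy is $1-\varepsilon+b'r_N$, where
$$r_N=\int_0^1(1-t/N)^N\,dt.$$
The integrand increases with $N$, so $r_N\ge r_2=7/12$. Thus $\Delta_N=b'(r_N-\frac12)\ge b'/12\ge\beta_N/3$.

**Choice of $b$.** Let $y=\varepsilon/((4+2/N)\beta)$, which is at least $2$. The condition $\beta_N=\beta$ reads
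$$y=\frac{x_0}{1-e^{-x_0}}=x_0+\frac{x_0}{e^{x_0}-1}.$$
By continuity it has a solution, and that solution satisfies $x_0\ge y-1\ge y/2$. Hence $b\le2\varepsilon/y\le10\beta$, and
$$\mathrm{OPT}(N)-a_N\le\tfrac b2e^{-x_0}\le5e\,\beta e^{-y}\le14\beta e^{-y}.\qquad∎$$

**A variant with high AUROC.** Let $t=x_0+\log(1/\beta)$. Whenever $W_i<-t$, replace both the score and the label by $0$. The dataset stays calibrated, and the bound on $\mathrm{OPT}$ still holds. The accuracy $a_n$ falls by
$$(1-\varepsilon)\,P\big[\max_{i\le n}W_i<-t\big]=(1-\varepsilon)\,e^{-nt/N}\frac{N}{N+n}.$$
This quantity decreases in $n$, so the slope does not fall. At $n=N$ it is at most $\beta e^{-x_0}/2\le b'/2$. The error therefore stays at most $\varepsilon$, and (3) holds with the constant $5.5e<15$.

Correct answers have positive scores, so the AUROC on $q$ is at least $P[S_i=0\mid Y_i=0,q]\ge P[S_i=0\mid q]$. Finally, $P[S_i>0]=P[NE_i\le L+t]\le(1+t)/N$. The mean AUROC is thus at least $1-(1+t)/N$.

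### A.3 Proof of Lemma 1

The averages $\delta^{-1}\int_t^{t+\delta}V$ are Lipschitz and nondecreasing, and they converge pointwise to $V$ as $\delta\downarrow0$. By dominated convergence, we may assume that $V$ is Lipschitz. We may also assume $V(0)=0$.

Set $u_0=1$, and for $j\ge1$ define
$$w_j(t)=\int_0^tu_{j-1}(s)V'(s)\,ds,\qquad u_j(t)=\int_0^tw_j(s)\,ds.$$
Then $w_1=V$. For $j\ge2$, Fubini's theorem gives $w_j(t)=\int_0^t(V(t)-V(s))\,w_{j-1}(s)\,ds$. The points $t_1<\dots<t_k$ have joint density $e^{-t_k}$, so
$$\mathbb E\prod_{i=1}^kD_ie^{-D_i}=\int_0^\infty w_k(t)\,e^{-t-V(t)}\,dt.\tag{5}$$

For $0<y<2$, let $U=\sum_{j=0}^ky^{2j}u_j$ and $W=\sum_{j=1}^ky^{2j-1}w_j$. Both are nonnegative. Almost everywhere, $U'=yW$ and $W'\le yV'U$. Therefore
$$(U^2+W^2)'\le2y(1+V')\,UW\le y(1+V')(U^2+W^2).$$
Since $U(0)=1$ and $W(0)=0$, it follows that
$$y^{2k-1}w_k(t)\le W(t)\le e^{y(t+V(t))/2}.$$
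As $V\ge0$, the integral (5) is at most $y^{-(2k-1)}/(1-y/2)$. For $y=2-1/k$, this bound equals
$$4k\,4^{-k}\Big(1+\frac1{2k-1}\Big)^{2k-1}\le4ek\,4^{-k}\le11k\,4^{-k}.\qquad∎$$

### A.4 Proof of Proposition 3

From $3\le k\le\sqrt N$ we get $\rho\ge N(1-2/k)>0$, $m\ge k$, $m\ge N/2$ and $z\le4$.

For a list of at least $j+1$ scores, sorted as $Z_1\ge Z_2\ge\cdots$, define
$$\varphi_j=e^{-\kappa(1-Z_{j+1})}\prod_{i=1}^jD_i=e^{-\kappa(1-Z_1)}\prod_{i=1}^jD_ie^{-D_i},\qquad D_i=\kappa(Z_i-Z_{i+1}).$$
Then $0\le\varphi_j\le e^{-j}$, and so
$$0\le\Phi=2^{-k}\sum_{j<k}z^j\varphi_j(S_1,\dots,S_m)\le2^{-k}\sum_{j<k}(4/e)^j\le1.$$
For $0\le j\le k$, put $p_j=\mathbb E\varphi_j(S_1,\dots,S_{m+1})$.

**Step 1: Two consequences of exchangeability.** Given the multiset of the first $m+1$ scores, $S_{m+1}$ is a uniformly chosen entry of their sorted list. Let $j<k$. Deleting an entry below the top $j+1$ leaves $\varphi_j$ unchanged, and there are $m-j\ge\rho$ such entries. Hence
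$$\mathbb E\varphi_j(S_1,\dots,S_m)\ge\frac{\rho}{m+1}\,p_j.\tag{6}$$
Next, $(S_{m+1}-M_m)_+$ vanishes unless the top entry is the deleted one, in which case it equals $Z_1-Z_2$. Since $\kappa(Z_1-Z_2)\,\varphi_j(Z_2,Z_3,\dots)=\varphi_{j+1}(Z_1,Z_2,\dots)$,
$$\mathbb E\big[\varphi_j(S_1,\dots,S_m)\,(S_{m+1}-M_m)_+\big]=\frac{p_{j+1}}{\kappa(m+1)}.\tag{7}$$

**Step 2: The last term satisfies $z^kp_k\le p_0$.** Condition on $q$, and let $F_q^{-1}$ be the left-continuous quantile function. Write $Z_i=F_q^{-1}(e^{-H_i})$, where $H_1<\dots<H_{m+1}$ are the order statistics of $m+1$ independent $\mathrm{Exp}(1)$ variables. By memorylessness, the spacings $H_{i+1}-H_i\sim\mathrm{Exp}(m+1-i)$ are independent of each other and of $H_1$.

For $1\le i\le k$, their rates lie in $[\rho,m]$. Their joint density is thus at most $(m/\rho)^k$ times that of $k$ independent $\mathrm{Exp}(\rho)$ variables. Condition also on $H_1$, and apply Lemma 1 to
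$$V(t)=-\kappa\,F_q^{-1}\big(e^{-H_1-t/\rho}\big),$$
which is bounded, nondecreasing and right-continuous. We obtain
$$\mathbb E\Big[\prod_{i=1}^kD_ie^{-D_i}\,\Big|\,q,H_1\Big]\le11k\Big(\frac m{4\rho}\Big)^k=z^{-k}.$$
Multiplying by $e^{-\kappa(1-Z_1)}$ and taking expectations proves the claim.

**Step 3: Accuracy lost per sample saved.** By (7), Step 2 and (6), in that order,
$$\mathbb E[\Phi\,(S_{m+1}-M_m)_+]=\frac{2^{-k}}{\kappa z(m+1)}\sum_{j=1}^{k}z^jp_j\le\frac{2^{-k}}{\kappa z(m+1)}\sum_{j=0}^{k-1}z^jp_j\le\frac{\mathbb E\Phi}{\kappa z\rho}.$$
The rule saves $s=(N-m)\,\mathbb E\Phi$ samples. Relative to BoN, it loses accuracy
$$\mathbb E[\Phi\,(M_N-M_m)]\le\sum_{i=m+1}^N\mathbb E[\Phi\,(S_i-M_m)_+]\le\frac{s}{\kappa z\rho}.$$
Since $z\rho=4(\rho^2/m)(11k)^{-1/k}\ge4N/\gamma_k$, the accuracy bound follows.

**Step 4: Samples saved.** Given the multiset of the first $N$ scores, $M_m=M_N$ with probability at least $m/N\ge1/2$. Keeping only the term $j=0$ of $\Phi$ and applying Jensen's inequality,
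$$\mathbb E\Phi\ge2^{-k}\,\mathbb Ee^{-\kappa(1-M_m)}\ge2^{-k-1}\,\mathbb Ee^{-\kappa(1-M_N)}\ge2^{-k-1}e^{-\kappa(1-a_N)}.$$
Together with $N-m\ge N/k$, this gives the bound on $s$. ∎

### A.5 Proof of Theorem 1

We first show how to turn saved samples into accuracy.

**Lemma 2.** *Let $\beta_N\ge\beta>0$ and $0<\eta\le1$. Suppose a method has cost $N-s$ with $s>0$, and accuracy at least $a_N-(1-\eta)\beta s/N$. Then some mixture of this method with Best-of-$(N+j)$, for a suitable $j$, has cost $N$ and accuracy at least $a_N+\eta^2\beta^2s/(4N)$.*

*Proof.* Let $d_n=a_{n+1}-a_n=\mathbb E\int_0^1F_q^n(1-F_q)$. This formula gives $\beta\le1$, and
$$d_N-d_{N+i}\le i\max_{0\le u\le1}u^N(1-u)^2\le i/N^2.$$
For $j=\lceil\eta\beta N\rceil$, summing over $0\le i<j$ yields
$$a_{N+j}-a_N\ge\frac{j\beta}N-\frac{j(j-1)}{2N^2}\ge\Big(1-\frac\eta2\Big)\frac{j\beta}N.$$
Run the given method with probability $j/(j+s)$, and Best-of-$(N+j)$ otherwise. The cost is $N$, and the gain over $a_N$ is at least
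$$\frac{js}{j+s}\cdot\frac{\eta\beta}{2N}.$$
Since $s\le N$, we have $j/(j+s)\ge\eta\beta/(1+\eta\beta)\ge\eta\beta/2$. ∎

Now apply Proposition 3 and Lemma 2 with $\eta=1/k$ and $\kappa=\gamma_k/(4\beta(1-\eta))$. For every $3\le k\le\sqrt N$, this gives
$$G_N(\varepsilon,\beta)\ge\frac{\beta^2}{2^{k+3}k^3}\exp\Big(-\frac{k\gamma_k}{k-1}\cdot\frac{\varepsilon}{4\beta}\Big).$$
Take $k=\lfloor\min\{N^{1/2},\beta^{-1/2}\}\rfloor$, which tends to infinity. Then $k\gamma_k/(k-1)\to1$, and the logarithm of the prefactor is $o(1/\beta)$. The matching upper bound is (3). ∎

### A.6 Proof of Theorem 2

**Part 1.** Use the cap $N$ and the random threshold $\tau=1-E/\kappa$, where $E\sim\mathrm{Exp}(1)$. Condition on the multiset of the first $N$ scores. If $\tau>M_N$, the method coincides with BoN. The complementary event has probability $e^{-\kappa(1-M_N)}$, and on it $y=\kappa(M_N-\tau)$ has the law $\mathrm{Exp}(1)$.

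On that event, let $J\ge1$ count the scores that are at least $\tau$, and put $w=J/(J+1)\in[\frac12,1]$. The first of these scores arrives at expected position $(N+1)/(J+1)$. Given $y$, the expected number of samples saved is therefore
$$\frac{NJ-1}{J+1}\ge(N-1)w.$$
The returned score is uniform among the $J$ scores. So the expected loss in accuracy is at most $\frac{J-1}J\cdot\frac y\kappa\le wy/\kappa$.

For $c=1.28$, averaging over $y$ gives
$$\mathbb E[w(c-y)]\ge\tfrac12\mathbb E(c-y)_+-\mathbb E(y-c)_+=\tfrac12(c-1-e^{-c})>0.$$
Let $s$ be the overall expected saving. By the last display, the overall loss in accuracy is at most $cs/(\kappa(N-1))$. By Jensen's inequality,
$$s\ge\frac{N-1}2\,\mathbb Ee^{-\kappa(1-M_N)}\ge\frac N4e^{-\kappa\varepsilon}.$$
Set $\kappa=4N/(3(N-1)\beta)$, so that the loss is at most $0.96\,\beta s/N$. Lemma 2 with $\eta=1/25$ gives the gain $10^{-4}\beta^2e^{-\kappa\varepsilon}$. The resulting mixture is again a randomized Capped RS.

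**Part 2.** We mix two types of queries. Type A provides the slope, and type B penalizes stopping at the first crossing.

*The dataset.* Fix $0<\eta<1/2$. Let $\mu=1+2\eta$ and $\psi(x)=x-1+e^{-x}$. Choose constants $0<w\le1/2$ and $R$, depending only on $\eta$, such that
$$\psi(x)\ge4w(2+x)\ \text{ for all }x\ge-1\text{ with }|x|\ge\eta,\qquad wR\ge10,\qquad\mu(1-e^{-R/\mu})>1+\eta.$$
This is possible because $\psi(x)>0$ for $x\ne0$ and $\psi(x)/x\to1$ as $x\to\infty$. Let $r=R/\log N$, with $N$ large enough that $r\le1/2$. Let $\alpha=1/((1-w)(1-1/N)^N)$, which is at most $8$.

Each answer has a raw value $X_i$:

- With probability $1-w$, the query has type A. Then $X_i=\alpha$ with probability $1/N$, and $X_i=0$ otherwise.
- With probability $w$, the query has type B and a level $B=\alpha+\mu L$, where $L\sim\mathrm{Exp}(1)$. Then $X_i=B+rE_i$ with $E_i\sim\mathrm{Exp}(1)$ i.i.d.

The calibrated scores are $S_i=\min\{1,1-\varepsilon+\beta X_i\}$, where $\beta\le\varepsilon/8$. The error is at most $\varepsilon$. Type A is never clipped and contributes exactly $\beta$ to the slope, so $\beta_N\ge\beta$.

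*The value of a larger cap.* Define
$$A_K=\mathbb E\max_{i\le K}X_i=(1-w)\alpha\big(1-(1-\tfrac1N)^K\big)+w\Big(\alpha+\mu+r\sum_{i\le K}\tfrac1i\Big).$$
Let $\lambda=A_{N+1}-A_N=\frac1N+\frac{wr}{N+1}\le\frac{1+r}N$, and let $\delta(K)=\lambda(K-N)-(A_K-A_N)$. Both summands of $A_K$ are concave in $K$, so each contributes a nonnegative amount to $\delta(K)$. Keep only the first contribution and write $x=K/N-1$. Then
$$\delta(K)\ge x-1+(1-1/N)^{Nx}\ge0.\tag{8}$$
As $N\to\infty$, the middle expression tends to $\psi(x)$ uniformly on $x\ge-1$.

*Claim.* For $N\ge N_0(\eta)$, Capped RS on the raw values, with any threshold $\theta\in\mathbb R\cup\{\infty\}$ and any cap $K$, returns a value $X_{\rm out}$ with
$$\mathbb EX_{\rm out}-\lambda\,\mathbb E\nu\le A_N-\lambda N.\tag{9}$$

For $\theta=\infty$, this is the inequality $\delta(K)\ge0$.

If $\theta\le\alpha$, type B queries stop at their first sample, so $\mathbb EX_{\rm out}\le8+w(\mu+r)$. On the other hand, $A_N-\lambda N\ge w\mu+wR-1-r\ge w\mu+9-r$. Since $r(1+w)\le1$, (9) follows.

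Now let $\alpha<\theta<\infty$, so that type A queries always reach the cap. Conditional on type B, let $p$ be the probability of crossing $\theta$ within $K$ samples, and let $\ell\ge0$ be the mean of $\max_{i\le K}X_i-X_{\rm out}$. The left side of (9) is at most
$$A_N-\lambda N-\delta(K)+w(\lambda Kp-\ell).\tag{10}$$

If $|x|\ge\eta$, then $w\lambda K\le2w(2+x)\le\delta(K)$ for large $N$, by (8) and the choice of $w$. So (10) implies (9).

If $|x|<\eta$, condition on type B. Put $W=r\max_{i\le K}E_i$ and $\bar F(u)=P[B\ge u]$, so that $p=\mathbb E\bar F(\theta-W)$. Given $B$ and a crossing, memorylessness shows that $X_{\rm out}$ has mean $\max\{B,\theta\}+r$. Without a crossing, nothing is lost. Hence
$$\ell=\mathbb E(B+W-\theta)_+-\mathbb E(B-\theta)_+-rp=\mathbb E\int_0^W\bar F(\theta-W+t)\,dt-rp.$$
We have $\bar F(u+t)\ge e^{-t/\mu}\bar F(u)$ for $t\ge0$. Also, $\bar F(\theta-W)$ and $1-e^{-W/\mu}$ are both nondecreasing in $W$, so their covariance is nonnegative. It follows that
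$$\ell\ge p\,\big(\mu\,\mathbb E[1-e^{-W/\mu}]-r\big).$$
As $N\to\infty$, we have $r\to0$ and $W\to R$ in probability, uniformly over $|x|<\eta$. By the choice of $R$, eventually $\ell\ge p(1+r)(1+\eta)\ge\lambda Kp$. Again (10) implies (9), which proves the claim.

*Returning to the scores.* A threshold $\tau\le1$ stops exactly when the raw threshold $\theta=(\tau-1+\varepsilon)/\beta$ does. A threshold $\tau>1$ corresponds to $\theta=\infty$. Averaging (9) shows that every randomized Capped RS of cost at most $N$ has accuracy at most $1-\varepsilon+\beta A_N$. With $W=r\max_{i\le N}E_i$, its gain over $a_N$ is thus at most
$$\beta w\,\mathbb E(B+W-\varepsilon/\beta)_+\le\beta\mu\,e^{8}\,\mathbb E[e^W]\,e^{-\varepsilon/(\mu\beta)}.$$
Here we used $\mathbb E(\mu L-t)_+\le\mu e^{-t/\mu}$, which holds for all real $t$. By Jensen's inequality,
$$\mathbb Ee^W\le\big(\mathbb E\max_{i\le N}e^{E_i/2}\big)^{2r}\le(2N)^{2r}\le e^{4R}.$$
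So $G_N^{\rm CRS}(\varepsilon,\beta)\le C(\eta)\,\beta\,e^{-\varepsilon/((1+2\eta)\beta)}$ whenever $N\ge N_0(\eta)$ and $\beta\le\varepsilon/8$. Since $\eta$ was arbitrary, the upper bound follows. The comparison with $G_N$ is Theorem 1. ∎

### A.7 Proof of Corollary 1

By Proposition 1, $\Delta_N\ge\Delta$ implies $\beta_N\ge\Delta$. The lower bound then follows from part 1 of Theorem 2, because $4N/(3(N-1))\le3$. For the upper bound, apply Proposition 2 with $\beta=3\Delta$ and use $4+2/N\le5$. ∎

### A.8 Proof of Proposition 4

Let $U_i$ be the quantile of answer $i$ within its query's score distribution, with ties broken at random. We regard the tie-breaking noise as part of the answer. The $U_i$ are i.i.d. uniform and independent of $q$. Thresholding them gives the original ROC curve, as defined by Dorner et al. with randomized thresholds.

Let $v_q(u)=P[Y_i=1\mid U_i=u,q]$. Suppose $q$ has base accuracy $\pi$ and ROC curve $T$. Then $v_q$ equals $\pi T'/(\pi T'+1-\pi)$ at the corresponding point of the curve, and it equals $1$ on an initial vertical segment. By concavity, we may take $v_q$ to be nondecreasing. Hence $v=\mathbb Ev_q$ is nondecreasing. It is not almost everywhere constant, since the curves are not almost all diagonal.

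Attach to each query an independent offset $\Theta$ with density $\omega(\theta)\propto1/\cosh(\theta/2)$. This density is strictly log-concave and satisfies $|(\log\omega)'|\le1/2$. Define raw scores $X_i=\Theta+\log U_i$. They preserve each query's base accuracy and ROC curve.

**Optimality of BoN.** Let $U_n^*=\max_{i\le n}U_i$. The original query $q$ is independent of $\Theta$ and the $U_i$. So a method that returns answer $I$ has accuracy $\mathbb Ev(U_I)\le\mathbb Ev(U^*_\nu)$.

Given $X_1,\dots,X_n$ with maximum $M$, the variable $t=\Theta-M=-\log U_n^*$ has density proportional to
$$\omega(M+t)\,e^{-nt},\qquad t\ge0.\tag{11}$$
The ratio of (11) to $e^{-(n+1/2)t}$ is nondecreasing, and its ratio to $e^{-(n-1/2)t}$ is nonincreasing. Thus $t$ lies stochastically between $\mathrm{Exp}(n+\frac12)$ and $\mathrm{Exp}(n-\frac12)$.

Given $t$, one more sample raises $v(U^*_n)$ by $\int_0^1(v(u)-v(e^{-t}))_+\,du$ on average. This quantity is nondecreasing in $t$. Let $g(\mu)$ be its mean under $t\sim\mathrm{Exp}(\mu)$, which is nonincreasing in $\mu$. Then
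$$g(n+\tfrac12)\le\xi_n:=\mathbb E\big[v(U^*_{n+1})-v(U_n^*)\mid X_1,\dots,X_n\big]\le g(n-\tfrac12).$$
Set $\lambda=g(N-\frac12)\ge0$. We have $\xi_n\ge\lambda$ for $1\le n<N$ and $\xi_n\le\lambda$ for $n\ge N$. For every method of finite cost,
$$\mathbb Ev(U^*_\nu)-\lambda\,\mathbb E\nu=a_1-\lambda+\sum_{n\ge1}\mathbb E\big[\mathbb I[\nu>n](\xi_n-\lambda)\big].$$
The choice $\nu=N$ maximizes every summand. The left side is therefore at most $a_N-\lambda N$, and so $\mathrm{OPT}(N)=a_N$.

**Pooled calibration.** Let $c(x)=P[Y_1=1\mid X_1=x]$. This is the mean of $v(e^{-t})$ under (11) with $n=1$ and $M=x$. For $x'>x$, strict log-concavity makes $\omega(x'+t)/\omega(x+t)$ strictly decreasing in $t$. Since $v$ is nondecreasing and not almost everywhere constant, $c$ is strictly increasing.

The scores $c(X_i)\in[0,1]$ thus carry the same information as the $X_i$ and induce the same ranking. By the definition of $c$, they are pooled-calibrated. ∎
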